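# The Price of Short-Term Fairness in Multi-Round Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server selects a set of workers in each round, earns a monotone submodular utility, and owes each worker a fixed fraction of the rounds. Li, Liu and Ji gave algorithms with either a utility guarantee or a short-term fairness guarantee, but none with both. We determine how much of the long-term optimum survives when no worker may ever fall more than $D$ selections behind. Under a cardinality constraint, the worst-case fraction is $1-\Theta(1/D)$, independently of the number of workers, the number of slots and the quotas. It is attained by a procedure that repairs any stationary policy without querying the utility. Under a matroid constraint, the fraction never exceeds $1-1/e$, even with unlimited computation. This is tight: a polynomial-time algorithm attains $1-1/e-\varepsilon$ with $D=O(\varepsilon^{-3}\log(1/\varepsilon))$. For a cardinality constraint, the same ratio is attained in polynomial time with $D=1$.

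## I. Introduction

In Federated Learning (FL), a server can engage only some of its workers in each training task. Their data overlap, so the utility of the selected set has diminishing returns. To keep workers in the federation, the server promises each worker $u$ a fraction $r_u$ of the tasks. Li, Liu and Ji [1] formulated this as multi-round monotone submodular maximization with cardinality and fairness constraints (MMSM-CF).

Their algorithm FairCG1 earns a $1-1/e$ fraction of the optimum, but keeps the promise only in the limit. A worker's *debt*, the number of selections it is owed, can be of order $\sqrt T$ after $T$ rounds. Their algorithm FairDG keeps debts below one when all quotas are equal. Its utility was left open.

Behind this lies a question that does not depend on any algorithm: *how much utility does it cost to keep the promise at all times?* One can cycle through the at most $n+1$ sets used by an optimal policy [2], but the resulting debt bound grows with the number $n$ of workers. We ask what is possible with a bound independent of $n$, and prove the following.

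- **Cardinality constraints.** A debt bound $D$ costs a $\Theta(1/D)$ fraction of the long-term optimum in the worst case. The positive half holds for every stationary policy, however correlated its selections are.
- **Matroid constraints.** If workers must also be matched to compatible channels, a $1/e$ fraction can be lost however large the constant $D$ is. A polynomial-time algorithm for all matroids matches this limit as $D$ grows.
- **The open question of [1].** FairDG has no constant approximation ratio. Changing the rounding step of FairCG1, however, gives ratio $1-1/e-\varepsilon$ with debts below one, for arbitrary quotas.

Section II reviews earlier work, and Section III states the model and the main theorem. Sections IV and V treat cardinality and matroid constraints. Full proofs are in the Appendix.

## II. Related Work

**Short-Term Fairness:** Patil et al. [3] study per-round fairness in bandits, and Shahsavari et al. [4] study window-based fairness in wireless scheduling. Standard virtual-queue bounds [5] trade utility against backlog, but depend on the system size and on slack in the constraints. Without a utility, debts of at most one are achievable for one slot [2], for $k$ slots [6], and for all matroids [7]. Arndt et al. [8] obtain constant debt for matroids in polynomial time per round.

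**Dependent Rounding:** Lemma 1 is the cumulative rounding of Gölz et al. [9], built on Gandhi et al. [10], combined with the convexity argument of pipage rounding [11]. Our matroid rounding borrows constraint counting from [12], [13], the use of spare dimensions from [14], bit-by-bit rounding from [15], and a non-oblivious potential in the spirit of [16].

**Editing Random Sequences:** Smirnov and Vershynin [17] keep a random walk in a cube by discarding steps, at a rate proportional to their $\ell_1$-norms. For $k$-sets this rate is of order $k/D$. We edit single coordinates instead, and must then restore the capacity constraint in every round.

**Fair Submodular Maximization:** One-shot group fairness over a matroid is studied in [18]–[20]. With exact quotas, the multilinear relaxation has a polynomial integrality gap [18], and constant factors are ruled out under complexity assumptions [20]. Our exact-quota rounding therefore has an additive loss, which we amortize over rounds. The utility in our matroid example is a noisy form of Feige's partition system [21].

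## III. System Model and Problem Formulation

Let $\mathcal N$ be a set of $n$ workers. The utility $f$ is monotone and submodular, with $f(\emptyset)=0$. Each round selects an independent set of a matroid of rank $k$. MMSM-CF is the case where all sets of at most $k$ workers are independent. Adding workers hurts neither utility nor fairness, so we select only bases. We write $P$ for the base polytope and $x(U)=\sum_{u\in U}x_u$. Running times count arithmetic operations and oracle calls.

As in [1], the long-term optimum is
$$U_{\rm opt}=\max\{\mathbb E_{A\sim q}f(A):\ q\text{ is a distribution on bases},\ \mathbb P\{u\in A\}\ge r_u\ \forall u\}.$$
We assume that this program is feasible and that $U_{\rm opt}>0$.

Let $N_{u,t}$ count the selections of $u$ in rounds $1,\dots,t$. A schedule has *debt at most $D$* if
$$r_ut-N_{u,t}\le D\qquad\text{for all }u,t.$$
Debt at most one is the 1-fairness of [1]. Let $U_D(T)$ be the best average utility of a $T$-round schedule with debt at most $D$. The fraction of utility that can always be retained is
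$$\rho(D)=\inf_{\text{instances}}\ \liminf_{T\to\infty}\frac{U_D(T)}{U_{\rm opt}}.$$
We write $\rho_{\rm card}$ for the infimum over cardinality constraints and $\rho_{\rm mat}$ for that over all matroids.

**Theorem 1.** *For every integer $D\ge1$,*
$$\max\Big\{1-\frac1e,\ 1-\frac{186}{D}\Big\}\ \le\ \rho_{\rm card}(D)\ \le\ 1-\frac1{39000\,D},$$
$$1-\frac1e-O\Big(\Big(\frac{\log 2D}{D}\Big)^{1/3}\Big)\ \le\ \rho_{\rm mat}(D)\ \le\ 1-\frac1e .$$

The constants are not optimized. Both hard instances are at full load, $r(\mathcal N)=k$, while the algorithms work at every load. Appendix G derives Theorem 1 from Theorems 2–6 and passes to infinite schedules.

We use the multilinear extension $F$ of $f$. It satisfies
$$0\le\partial_uF\le f(\{u\}),\quad -f(\{u\})\le\partial_{uv}F\le0,\quad \partial_{uu}F=0,\quad F(y)\ge y_uf(\{u\}).$$
Thus $F$ is concave along nonnegative directions and convex along $\mathbf 1_u-\mathbf 1_v$.

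The first step of FairCG1 computes in polynomial time a point $x\in P$ with $x\ge r$ and, with high probability,
$$F(x)\ge(1-1/e-\varepsilon)U_{\rm opt}.\tag{1}$$
The proof in [1, Lemma 2 and Theorem 2] needs only linear optimization over $\{x\in P:x\ge r\}$, so it applies to every matroid.

## IV. Short-Term Fairness under a Cardinality Constraint

### A. A 1-Fair Algorithm

**Lemma 1.** *Let $y_1,\dots,y_T\in[0,1]^{\mathcal N}$ each have sum $k$. One can sample $k$-sets $S_1,\dots,S_T$ in polynomial time such that:*

1. *$\mathbb P\{u\in S_t\}=y_{t,u}$;*
2. *$N_{u,t}$ is always the floor or the ceiling of $\sum_{s\le t}y_{s,u}$;*
3. *$\mathbb Ef(S_t)\ge F(y_t)$.*

**Theorem 2.** *For every feasible $r$ and every $T$, an algorithm running in time $\mathrm{poly}(n,T,1/\varepsilon)$ always outputs a 1-fair schedule and satisfies $\mathbb Ef(S_t)\ge(1-1/e-\varepsilon)U_{\rm opt}$ in every round.*

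Beating $1-1/e$ is NP-hard even for $r=0$ [21].

**Remark:** FairDG has no such guarantee. Take $k$ groups of $k$ workers, let $r_u=1/k$, and let $f$ count the groups represented. FairDG may break ties by selecting the groups in turn, and then it never consults $f$. It earns $1$, whereas $U_{\rm opt}=k$.

### B. FairRepair

Lemma 1 keeps only the marginals of a policy. To approach $U_{\rm opt}$, we must keep its sets almost intact.

#### 1) Algorithm Design

The input is a distribution $q$ on $k$-sets with marginals $x$, an integer $L\ge4$, and a multiple $T$ of $L$. Draw independent *requests* $A_1,\dots,A_T$ from $q$, and divide time into windows of $L$ rounds.

*Step 1: Assign virtual service.* We define $z_t\in[0,1]^{\mathcal N}$ window by window. The virtual debt of $u$ after round $t$ is $x_ut-\sum_{s\le t}z_{s,u}$. A worker is *ahead* in a window if its virtual debt at the start is below $L$, and *behind* if it is above $3L$. Set
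$$z_{t,u}=\begin{cases}x_u\mathbb I_{\{u\in A_t\}}&\text{if $u$ is ahead},\\ x_u+(1-x_u)\mathbb I_{\{u\in A_t\}}&\text{if $u$ is behind},\\ \mathbb I_{\{u\in A_t\}}&\text{otherwise.}\end{cases}$$

*Step 2: Reserve most of each request.* In a given window, let $H$ be the set of workers that are behind, and let $\bar A_u$ be the fraction of requests containing $u$. For each round $t$ of the window, define
$$M_t=\sum_{u\notin A_t}\bar A_u=\sum_{u\in A_t}(1-\bar A_u),\qquad M'_t=\sum_{u\in A_t\setminus H}(1-\bar A_u),$$
$$X_t(\theta)=\{u\notin A_t:x_u>\theta\},\qquad \theta_t=\min\{\theta\in[0,1]:x(X_t(\theta))\le2M_t\},$$
$$G_t=x(H\cap X_t(\theta_t)),\qquad \beta_t=\min\{1,G_t/M'_t\}.$$
Here $\beta_t=0$ if $G_t=0$, and $\beta_t=1$ if $G_t>0=M'_t$. Let $\bar\beta$ be the window average of $\beta_t$, and put
$$\gamma_t=\min\{1,\theta_t+\beta_t+\bar\beta\},\qquad m_{t,u}=(1-\gamma_t)\,z_{t,u}\,\mathbb I_{\{u\in A_t\}}.$$

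*Step 3: Fill the remaining capacity.* Solve the linear system
$$m_t\le y_t\le\mathbf 1,\qquad y_t(\mathcal N)=k,\qquad \sum_{t\le jL}y_t\ge\sum_{t\le jL}z_t\quad(j=1,\dots,T/L).\tag{2}$$

*Step 4:* Round $y_1,\dots,y_T$ by Lemma 1.

#### 2) Performance of FairRepair

**Theorem 3.** *System (2) is always feasible, and the output always satisfies $x_ut-N_{u,t}\le5L+1$. For every $A$ in the support of $q$ and every $u\in A$,*
$$\frac1T\sum_{t=1}^T\mathbb P\{u\notin S_t\mid A_t=A\}\le\frac{31}L+\frac{4L}{x_uT}.\tag{3}$$
*Consequently, if $x_{\min}$ is the least positive marginal,*
$$\frac1T\sum_{t=1}^T\mathbb Ef(S_t)\ge\Big(1-\frac{31}L-\frac{4L}{x_{\min}T}\Big)\mathbb E_{A\sim q}f(A).\tag{4}$$

The main point is feasibility. Virtual service may exceed $k$ in a round, but its total through round $t$ never exceeds $kt$. One would like to move the excess to earlier rounds. The obstacle is that a worker cannot take two slots in one round. Step 2 releases enough capacity to overcome this for every sequence of requests.

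### C. Tightness

**Theorem 4.** *For every integer $D\ge1$, some instance of MMSM-CF has*
$$\limsup_{T\to\infty}U_D(T)\le\Big(1-\frac1{39000D}\Big)U_{\rm opt}.$$

Here the workers are the vertices of a hypercube, and the best sets are half-cubes. Playing $\ell$ of these sets creates debts of order $\sqrt\ell$, which must be edited away.

## V. Short-Term Fairness under a Matroid Constraint

### A. FairBlock

#### 1) Algorithm Design

We need two tools. The first caps the value of each worker.

**Lemma 2.** *Let $x\in[0,1]^{\mathcal N}$ and $\varepsilon\in(0,1/2)$. One can compute $c\ge0$ in polynomial time so that the function*
$$\tilde f(S)=\min_{B\subseteq S}\{f(B)+c(S\setminus B)\}$$
*has multilinear extension $\tilde F$ satisfying, with probability at least $1-\varepsilon$,*
$$\tilde F(x)\ge(1-\varepsilon)F(x),\qquad c^{\mathsf T}x=O(\log(1/\varepsilon))\,F(x).$$

The second rounds a fractional base while meeting quotas exactly.

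**Lemma 3.** *Let $x$ lie in the base polytope of a matroid on $E$. Let $g$ be monotone and submodular, with $g(\emptyset)=0$ and multilinear extension $G$. Let disjoint blocks $B\subseteq E$ with integer masses $x(B)$ be given. For $\varepsilon\in(0,1)$, one can sample in expected time $\mathrm{poly}(|E|,1/\varepsilon)$ a base $S$ with $|S\cap B|=x(B)$ for every block and*
$$\mathbb Eg(S)\ge(1-\varepsilon)G(x)-O(\varepsilon^{-2})\sum_B\max_{e\in B}g(\{e\}).$$

FairBlock uses an integer $L=\Theta(\varepsilon^{-3}\log(1/\varepsilon))$.

*Step 1:* Compute $x$ as in (1), and $\tilde f$ by Lemma 2.

*Step 2:* Create an element $(u,t,b)$ whenever $[(t-1)x_u,tx_u]\cap[(b-1)L,bL]$ has positive length, and take that length as its mass. For each $u$ and each $b\le x_uT/L$, the elements $(u,\cdot,b)$ form a block of mass $L$.

*Step 3:* Take one copy of the matroid for each round, making elements with the same $(u,t)$ parallel. Apply Lemma 3 to the direct sum, with $g(S)=\sum_t\tilde f(S_t)$. Here $S_t$ is the set of workers having an element of $S$ in round $t$.

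#### 2) Performance of FairBlock

**Theorem 5.** *For every matroid, feasible $r$ and horizon $T$, FairBlock runs in expected time $\mathrm{poly}(n,T,1/\varepsilon)$. Its debts are always below $L$, and its expected average utility is at least $(1-1/e-O(\varepsilon))U_{\rm opt}$.*

The proof of Lemma 3 perturbs $G$ so that many feasible directions have nonnegative curvature. This leaves room to preserve every block that still has many fractional elements. When only a few remain in a block, we give up their value and use them solely to maintain feasibility.

### B. Tightness

**Theorem 6.** *For every $D\ge1$ and $\varepsilon>0$, there is an instance with a transversal matroid and a coverage utility for which*
$$\limsup_{T\to\infty}U_D(T)\le(1-1/e+\varepsilon)U_{\rm opt}.$$

In this instance, channels can shift service only upward in a hypercube. The imbalance caused by a valuable set therefore cannot be undone quickly, and almost every round must avoid such sets.

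## VI. Conclusion

Short-term fairness costs $\Theta(1/D)$ under a cardinality constraint. Under matroid constraints, its worst-case cost tends to $1/e$. Several questions remain. Our algorithms plan the whole horizon, and we do not know whether FairRepair has an online counterpart. The exact value of $\rho_{\rm card}(1)$ is unknown. We also do not know whether $\rho_{\rm mat}(D)=1-1/e$ for some finite $D$.

## Appendix

### A. Proof of Lemma 1 and Theorem 2

Build a circulation as follows. A root sends $k$ units to each round node $t$, which sends $y_{t,u}$ to node $(u,t)$. Node $(u,t)$ sends $\sum_{s\le t}y_{s,u}$ to $(u,t+1)$, or to the root if $t=T$.

No node meets exactly one arc with fractional flow. So while such arcs exist, they contain a simple undirected cycle. Push flow around it until some arc becomes integral, choosing the orientation randomly so that the expected change is zero.

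Every arc ends at the floor or the ceiling of its initial flow, with its mean preserved. This proves the first two claims. A simple cycle changes each $y_t$ either not at all or along some $\mathbf 1_u-\mathbf 1_v$. Convexity along these directions proves the third claim.

For Theorem 2, take $y_t=x$ with $x$ as in (1). ∎

### B. Proof of Theorem 3

**Lemma 4.** *Virtual debts always lie in $[0,4L]$. For $x_u>0$, averaged over the windows,*
$$\mathbb P\{u\text{ is behind}\}\le\frac1L,\qquad(1-x_u)\,\mathbb P\{u\text{ is ahead}\}\le\frac1L+\frac{4L}{x_uT}.$$

*Proof.* The virtual debt $d$ changes by at most one per round. It cannot fall while $u$ is ahead or rise while $u$ is behind. This gives the range.

If $x_u=1$, then $d$ stays zero and the bounds are immediate. Otherwise let $v=x_u(1-x_u)>0$, and let $\Delta$ be the change of $d$ over a window. Given the past:

- if $u$ is ahead, $\mathbb E\Delta=Lv$;
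- if $u$ is behind, $\mathbb E\Delta=-Lv$ and $\mathbb E\Delta^2\le Lv+L^2v/4$;
- otherwise, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=Lv$.

The function $\phi(d)=(d-2L)_+^2$ stays zero while $u$ is ahead. It also satisfies $\phi(d+\Delta)\le\phi(d)+2(d-2L)_+\Delta+\Delta^2$. Summing over the $T/L$ windows gives
$$0\le Tv-\tfrac74L^2v\sum\mathbb P\{\text{behind}\},$$
which proves the first bound. The expected final debt is $Lv\sum(\mathbb P\{\text{ahead}\}-\mathbb P\{\text{behind}\})$. It is at most $4L$, which proves the second. ∎

Let $C_t(U)=\min\{|U|,\,k-m_t(\mathcal N\setminus U)\}$. This is the most service that $U$ can receive in round $t$ given the reservations.

**Lemma 5.** *For every window $W$ and every $U$ with $|U|\le k$,*
$$\sum_{t\in W}\big(C_t(U)-z_t(U)\big)\ge0.$$

*Proof.* Let $e_t=|U\setminus(A_t\cup H)|$, with window average $\bar e$. It suffices to prove
$$C_t(U)-z_t(U)\ge\bar\beta e_t-\beta_t\bar e,\tag{5}$$
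because the right side sums to zero over $W$.

Fix $t$. Put $a=|U\setminus A_t|$ and $a'=|A_t\setminus U|$, so that $a'\ge a\ge e_t$. Put $g=x((U\cap H)\setminus A_t)$. Then
$$C_t(U)\ge|U\cap A_t|+\min\{a,\gamma_ta'\},\qquad z_t(U)\le|U\cap A_t|+g.$$
Moreover, $g\le a-e_t$ and $g\le\theta_ta+G_t$.

If $a\le\gamma_ta'$, the left side of (5) is at least $e_t\ge\bar\beta e_t$, as required.

Otherwise $\gamma_t<1$. Hence $\gamma_t=\theta_t+\beta_t+\bar\beta$ and $G_t=\beta_tM'_t$. The left side of (5) is then at least
$$(\theta_ta+\beta_ta'+\bar\beta e_t)-(\theta_ta+\beta_tM'_t)=\bar\beta e_t-\beta_t(M'_t-a').$$
Finally, $M'_t=\frac1L\sum_{s\in W}|A_t\setminus(A_s\cup H)|\le a'+\bar e$. ∎

*Feasibility.* The polytope $Y_t=\{y:m_t\le y\le\mathbf 1,\ y(\mathcal N)=k\}$ contains $\mathbf 1_{A_t}$. Let $W_j$ be the $j$-th window. If (2) is infeasible, Farkas' lemma gives vectors $\varphi_1\ge\varphi_2\ge\dots\ge0$ with
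$$\sum_j\sum_{t\in W_j}\max_{y\in Y_t}\varphi_j^{\mathsf T}(y-z_t)<0.$$

Starting from $m_t$, raise coordinates to one in decreasing order of $\varphi_j$ until their sum is $k$. The resulting $y$ has $y(U)=C_t(U)$ for every superlevel set $U$ of $\varphi_j$. Integrating over levels, we find sets $U_1\supseteq U_2\supseteq\cdots$ with
$$\sum_j\sum_{t\in W_j}\big(C_t(U_j)-z_t(U_j)\big)<0.\tag{6}$$

The windows with $|U_j|>k$ form an initial segment of time. In these windows, $m_t\le z_t$ gives $C_t(U_j)-z_t(U_j)\ge k-z_t(\mathcal N)$. Their total contribution is therefore at least the sum of the virtual debts at the end of the segment, which is nonnegative. Every other window contributes a nonnegative amount by Lemma 5. This contradicts (6).

*Debt.* By (2) and Lemma 4, $x_ut-\sum_{s\le t}y_{s,u}\le4L$ at window ends. This quantity grows by at most $L$ within a window, and rounding adds less than one.

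*Lost requests.* Condition on $A_t=A$, and let $u\in A$. Rounding preserves marginals, so $u\notin S_t$ has conditional probability at most the conditional mean of
$$1-m_{t,u}\le\theta_t+\beta_t+\bar\beta+(1-x_u)\mathbb I_{\{u\text{ is ahead}\}}.\tag{7}$$

We first bound $\theta_t$. Fix $\theta$ and let $X=X_t(\theta)$. If $\theta_t>\theta$, then $X\ne\emptyset$ and $\bar A(X)\le M_t<x(X)/2$. For the other $L-1$ rounds $s$ of the window, the variables $|A_s\cap X|/|X|$ are independent, lie in $[0,1]$, and have mean $\mu=x(X)/|X|>\theta$. The event $\theta_t>\theta$ forces their sum below $L\mu/2\le\frac23(L-1)\mu$. By the Chernoff bound, its probability is at most $e^{-(L-1)\mu/18}\le e^{-L\theta/24}$. Thus $\theta_t$ has conditional mean at most $24/L$.

Next take any round $s$ of the window. If $M_s=0$, then $\beta_s=0$. Otherwise,
$$\beta_s\le\frac{G_s+(M_s-M'_s)}{M_s}=\sum_w\omega_w\mathbb I_{\{w\in H\}}.$$
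The coefficients $\omega_w\ge0$ depend only on the requests of this window. They sum to at most $3$, by the definition of $\theta_s$.

The workers' statuses are independent of these requests, and the requests have the same law in every window. Fix the positions of $s$ and $t$ in the window and average over windows. By Lemma 4, each of $\beta_t$ and $\bar\beta$ contributes at most $3/L$. The last term of (7) contributes at most $1/L+4L/(x_uT)$. This proves (3).

*Utility.* Order the elements of $A$, and let $w_A(u)$ be the marginal value of $u$ over its predecessors. These weights are nonnegative and sum to $f(A)$. By monotonicity and submodularity, $f(S)\ge w_A(S\cap A)$ for every $S$. So (3) implies (4). ∎

### C. Proof of Theorem 4

Let $\ell=300D^2$, $N=\ell^2$, $\mathcal N=\{-1,1\}^N$ and $k=n/2$. Put $A_i=\{u:u_i=1\}$ and $r=\frac1N\sum_i\mathbf 1_{A_i}$. For $y\in[0,1]^{\mathcal N}$, define
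$$s=\frac1k\sum_uy_u,\qquad a_i=\frac1k\sum_uy_uu_i,\qquad g(y)=5s-s^2+\sum_i\big(a_i-\tfrac34\big)_+^2 .$$

The $a_i$ are Fourier coefficients of $2y-1$, so $\sum_ia_i^2\le1$. Hence at most one of them reaches $3/4$. It follows that
$$k\,\partial_ug=5-2s+2\sum_i\big(a_i-\tfrac34\big)_+u_i$$
is positive and nonincreasing in every coordinate of $y$. Thus $f(S)=g(\mathbf 1_S)$ is monotone and submodular.

For a $k$-set $S$, let $\delta=1-\max_ia_i\in[0,2]$. Then
$$f(S)\le4+\frac{(1-\delta)_+}{16}\le\frac{65}{16}-\frac\delta{32}.$$
The uniform distribution on the $A_i$ is feasible, so $U_{\rm opt}=65/16$.

Consider $\ell$ consecutive rounds of a schedule with debt at most $D$. Norms below are taken under the uniform measure on $\mathcal N$. Let $i(t)$ attain the maximum in round $t$, so that $\delta_t=\|2\cdot\mathbf 1_{S_t}-1-u_{i(t)}\|_1$.

Each debt vector has mean zero and is at most $D$, so its $L^1$-norm is at most $2D$. Hence $\|\sum_t(\mathbf 1_{S_t}-r)\|_1\le4D$. Also $\|2r-1\|_1\le N^{-1/2}=1/\ell$.

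The Rademacher sum $Z=\sum_tu_{i(t)}$ has $\mathbb EZ^2\ge\ell$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality and the triangle inequality give
$$10D=\sqrt{\ell/3}\le\|Z\|_1\le\sum_t\delta_t+8D+1.$$
So $\delta_t$ averages at least $1/(300D)$. The relative loss is at least $\frac{16}{65}\cdot\frac1{32}\cdot\frac1{300D}=\frac1{39000D}$. ∎

### D. Proof of Lemma 2 and Theorem 5

*Proof of Lemma 2.* Define the Shapley weights
$$w_u(S)=\int_0^1\partial_uF(s\mathbf 1_S)\,ds.$$
The weight $w_u(S)$ depends only on $S\setminus\{u\}$ and is nonincreasing in $S$. For $u\in S$, it is the expected marginal value of $u$ in a random ordering of $S$. So the weights sum to $f(S)$ over $S$, and to at most $f(B)$ over any $B\subseteq S$. Hence
$$\tilde f(S)\ge f(S)-\sum_{u\in S}(w_u(S)-c_u)_+.\tag{8}$$

Choose an integer $j=O(\log(1/\varepsilon))$ with $j2^{1-j}\le\varepsilon$. Let $R$ include each $u$ independently with probability $x_u$. We can couple $R$ to contain $j$ independent samples $R_1,\dots,R_j$, each drawn in the same way with marginals $x/j$. Then $w_u(R)^j\le\prod_iw_u(R_i)$, so
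$$\mathbb E\,w_u(R)^j\le\bar w_u^{\,j},\qquad\text{where }\bar w_u=\int_0^1\partial_uF(sx/j)\,ds.$$
Also, $\sum_ux_u\bar w_u=jF(x/j)\le jF(x)$.

By sampling, we find $c_u\in[2\bar w_u,\ 2\bar w_u+f(\{u\})/n]$ for all $u$, with probability at least $1-\varepsilon$. Then $c^{\mathsf T}x\le(2j+1)F(x)$. The inequality $(w-c)_+\le w^j/c^{j-1}$ gives $\mathbb E(w_u(R)-c_u)_+\le2^{1-j}\bar w_u$, which also holds trivially if $\bar w_u=0$.

Since $w_u(R)$ is independent of the event $u\in R$, taking expectations in (8) yields $\tilde F(x)\ge(1-j2^{1-j})F(x)$. ∎

*Proof of Theorem 5.* The function $\tilde f$ is the convolution of $f$ with a nonnegative modular function. It is therefore monotone and submodular, and can be evaluated by submodular minimization [22]. Also $\tilde f\le f$ and $\tilde f(\{u\})\le c_u$. The masses in each round project to $x$, so they form a point of the base polytope of the direct sum.

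The first $\lfloor x_ut/L\rfloor$ blocks of $u$ lie entirely in rounds $1,\dots,t$. Each has exactly $L$ selected elements, and parallel elements are never both selected. Hence $N_{u,t}>x_ut-L\ge r_ut-L$.

Worker $u$ has at most $x_uT/L$ blocks. It is split into two elements in at most $x_uT/L$ rounds, and each split lowers the multilinear value by at most $c_u$. By Lemma 3, the expected average utility is at least
$$(1-\varepsilon)\tilde F(x)-O(\varepsilon^{-2})\,\frac{c^{\mathsf T}x}{L}.$$
Lemma 2, the choice of $L$ and (1) finish the proof. ∎

### E. Proof of Lemma 3

Write $g_e=g(\{e\})$, $g_B=\max_{e\in B}g_e$ and $w(y)=\sum_ey_eg_e$. Note that $w(x)\le|E|\,G(x)$. We move a point $y$, initially $x$, inside the base polytope by mean-zero steps that preserve all block masses.

At any $y$, a maximal chain of tight rank constraints spans all tight rank constraints [22]. Call the differences of consecutive sets in this chain *classes*. They partition $E$ and have integer mass.

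A *phase* with mesh $h=2^{-j}$ writes $y=b+hs$, with $b\in h\mathbb Z^E$ and $s\in[0,1)^E$, and moves $s$ to $\{0,1\}^E$. An element is *fractional* while $0<s_e<1$. In every class and every block, the fractional elements have integer $s$-mass.

A direction is *feasible* if it is supported on fractional elements and sums to zero on every class and block. Small moves of either sign along such a direction preserve all constraints. Classes and maximal step lengths are computable in polynomial time [22], [23].

**1) Preliminary phase.** Take the least $J$ with $h=2^{-J}\le\varepsilon/(4|E|^2)$. For this phase only, put all elements outside the blocks into one extra block, whose mass is also an integer.

View each fractional element as an edge between its class and its block. No node has degree one, so there is a cycle, and alternating signs on it give a feasible direction. Move to the boundary in a random orientation with mean zero. After at most $|E|$ moves, $y\in h\mathbb Z^E$.

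We have $|y_e-x_e|\le h$ and $\mathbb E|y_e-x_e|\le2x_e$. Taylor's formula gives
$$\mathbb EG(y)\ge G(x)-h|E|\,w(x)\ge(1-\varepsilon/4)G(x).$$

**2) The potential.** Let $K=\lceil4/\varepsilon\rceil$ and
$$\Phi(z)=\int_0^1Kt^{K-1}G(tz)\,dt.$$
This function is multilinear, and its derivatives satisfy the same sign conditions and bounds as those of $G$. Concavity along rays gives $(1-\varepsilon/4)G\le\Phi\le G$. Integration by parts gives
$$\sum_{e'}z_{e'}|\partial_{ee'}\Phi(z)|=(K+1)\partial_e\Phi(z)-K\partial_eG(z)\le(K+1)\partial_e\Phi(z).\tag{9}$$

We now run phases $j=J-1,\dots,0$. Each starts with $s\in\{0,\frac12\}^E$. For a small $\tau>0$ chosen below, put
$$\eta=\frac{\varepsilon2^{-j/2}}{16},\qquad C=1+\frac{2(K+1)}\eta,\qquad\psi(s)=\Big(\frac{s+\tau}{1+\tau}\Big)^{1+\eta}.$$

A block *retires* for the rest of the phase once it has at most $3C$ fractional elements. Those elements become *passive*. All other fractional elements are *active*.

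Define $\Psi(s)=\Phi(z)$, where $z_e=b_e+h\psi(s_e)$ if $e$ started the phase fractional and has not become passive, and $z_e=b_e$ otherwise.

Let $y$ and $y'$ be the points at the start and end of the phase. Initially fractional elements satisfy $h\le2y_e$. We record three facts.

- Before any retirement, $\Psi\ge(1-\eta)\Phi(y)$, because $\psi(\frac12)\ge(1-\eta)/2$.
- Retiring a block $B$ lowers $\Psi$ by at most $3Chg_B$.
- At the end, $\Psi\le\Phi(y')+2\tau w(y)$, because $\psi(0)\le\tau$ and $\psi(1)=1$.

**3) A direction of nonnegative curvature.** Let $\mathcal H$ be the Hessian of $\Psi$ in the fractional coordinates. We claim that, while fractional elements remain, some feasible $d\ne0$ has $d^{\mathsf T}\mathcal Hd\ge0$.

The rows of passive elements vanish. For active $e$, put $\sigma_e=s_e+\tau$ and
$$\lambda_e=\mathcal H_{ee}=\eta(1+\eta)\,h\psi(s_e)\,\partial_e\Phi(z)/\sigma_e^2\ge0.$$
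For distinct active elements,
$$\mathcal H_{ee'}=(1+\eta)^2h^2\psi(s_e)\psi(s_{e'})\,\partial_{ee'}\Phi(z)/(\sigma_e\sigma_{e'})\le0.$$
Since $h\psi(s_{e'})\le z_{e'}$, inequality (9) gives
$$\sum_{e'\ne e}|\mathcal H_{ee'}|\,\frac{\sigma_{e'}}{\sigma_e}\le(C-1)\lambda_e.$$
Using $2|d_ed_{e'}|\le d_e^2\sigma_{e'}/\sigma_e+d_{e'}^2\sigma_e/\sigma_{e'}$, we obtain
$$d^{\mathsf T}\mathcal Hd\le C\sum_{e\text{ active}}\lambda_ed_e^2\qquad\text{for all }d.\tag{10}$$

Form a bipartite multigraph on the classes and the retired blocks, with the passive fractional elements as edges. If no element is active, a cycle gives the required direction as before.

Otherwise, let $a>0$ be the number of active elements. Assign each of them to the component containing its class. The active $s$-mass of a component equals the fractional $s$-mass of its classes minus that of its retired blocks. This is an integer, so no component has exactly one active element. We can therefore choose $m\ge a/3$ disjoint pairs $(u_i,v_i)$ of active elements, each within one component.

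Join the classes of $u_i$ and $v_i$ by a path. Alternating signs along it extend $\mathbf 1_{u_i}-\mathbf 1_{v_i}$ to a vector $d^i$ that sums to zero on every class and every retired block. The vectors $d^i$ are linearly independent, since their active supports are disjoint.

Let $Q_{il}=(d^i)^{\mathsf T}\mathcal Hd^l$ and $\Lambda=\mathrm{diag}(\lambda_{u_i}+\lambda_{v_i})$. Off-diagonal entries of $\mathcal H$ are nonpositive, so $Q_{ii}\ge\Lambda_{ii}$. By (10), $Q\preceq C\Lambda$. For $\xi>0$, the matrix
$$(\Lambda+\xi I)^{-1/2}(Q+\xi I)(\Lambda+\xi I)^{-1/2}$$
thus has trace at least $m$ and eigenvalues at most $C$. So $Q+\xi I$ is positive definite on a subspace of dimension at least $m/C$.

Fewer than $a/(3C)\le m/C$ blocks are unretired. Hence some unit vector $\zeta$ in this subspace makes $\sum_i\zeta_id^i$ feasible, and it satisfies $\zeta^{\mathsf T}Q\zeta\ge-\xi$. Letting $\xi\to0$ along a convergent subsequence proves the claim.

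**4) The steps.** Write $w=w(y)$ for the starting point $y$ of the phase. Entries of $\mathcal H$ are means of samplable variables bounded by $O(w/\tau)$. Polynomially many samples therefore estimate $\mathcal H$ with expected operator-norm error at most $\tau w$.

Take a feasible unit vector $d$ that maximizes the estimated quadratic form to within $\tau w$. By the claim, the negative part of $d^{\mathsf T}\mathcal Hd$ has mean $O(\tau w)$.

Let $\alpha=\tau^3/|E|^2$. Let $\alpha_\pm$ be the longest permissible step along $\pm d$, capped at $\alpha$. Move $s$ by $\alpha_+d$ with probability $\alpha_-/(\alpha_++\alpha_-)$, and by $-\alpha_-d$ otherwise. This move has mean zero. The third partial derivatives of $\Psi$ are $O(w/\tau^2)$, so the move lowers $\Psi$ by at most $O(\tau w\alpha^2)$ in expectation.

If $\alpha_+=\alpha_-=\alpha$, then $\|s\|_2^2$ grows by $\alpha^2$ in expectation. Otherwise the shorter move has probability at least $1/2$, and it lowers the dimension of the minimal face containing $s$. The expected number of steps is thus at most $|E|/\alpha^2+2|E|$. Together with the three facts in part 2, this gives
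$$\mathbb E[\Phi(y')\mid y]\ge(1-\eta)\Phi(y)-3Ch\sum_Bg_B-O(\tau|E|\,w(y)).$$

**5) Summing over phases.** We have $\sum_j\eta\le\varepsilon/4$ and
$$\sum_j3Ch=O(\varepsilon^{-2})\sum_j2^{-j/2}=O(\varepsilon^{-2}).$$
Also $\mathbb Ew(y)=w(x)\le|E|G(x)$ in every phase. Taking $\tau$ to be a small constant times $\varepsilon/(J|E|^2)$ makes the total error at most $\varepsilon G(x)/4$. The final point is the indicator of a base $S$ with the required block counts, and $g(S)\ge\Phi(\mathbf 1_S)$. ∎

### F. Proof of Theorem 6

**The matroid.** Fix an integer $m\ge2$ and let $p=1/m$. Let $\mu$ be the product measure on $\{0,1\}^N$ with $\mu(v_i=1)=p$. Norms and inner products refer to $\mu$.

For each *type* $v\in\{0,1\}^N$, create $n_v=(m-1)^{N-|v|}$ channels and $mn_v$ workers. There are $k=m^N$ channels and $mk$ workers, and $n_v=k\mu(v)$. A channel of type $v$ can serve a worker of type $v$, or of type $v+\mathbf 1_i$ for any $i$ with $v_i=0$. A set of workers is independent if it can be matched to channels.

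Let $A_i$ be the set of workers whose type has $v_i=1$. For such a type, $n_v+n_{v-\mathbf 1_i}=mn_v$. So $A_i$ can be matched to all the channels and is a base. Set $r=\frac1N\sum_i\mathbf 1_{A_i}$.

For a base $S$, let $g_S(v)$ be the number of its workers of type $v$, divided by $n_v$. Fix a matching of $S$. Choose a uniformly random channel, let $V\sim\mu$ be its type, and let $\mathcal E_i$ be the event that its worker has type $V+\mathbf 1_i$. Put $a_i(S)=\mathbb P(\mathcal E_i)$, so that $\sum_ia_i(S)\le1$.

Write $\partial_i\varphi(v)=\varphi(v^{i\to1})-\varphi(v^{i\to0})$. The matched worker's type has density $g_S$, so for every $\varphi$,
$$\langle g_S-1,\varphi\rangle=\sum_i\mathbb E\big[\mathbb I_{\mathcal E_i}\,\partial_i\varphi(V)\big].\tag{11}$$
Call $S$ *$\gamma$-spread* if $a_i(S)\le\gamma$ for all $i$.

**The utility.** Fix $\nu\in(0,1)$. Draw types $W^1,\dots,W^m$ as follows: independently in each coordinate, one uniformly chosen type gets a one and the others get zeros. Each $W^j$ has law $\mu$.

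Independently resample each coordinate of each $W^j$ from its marginal with probability $1-\nu$. Then pick a uniformly random worker of each resulting type. Let $f(S)$ be the probability that $S$ contains one of these $m$ workers.

This is a coverage function with $f(A_i)\ge\nu$, so $U_{\rm opt}\ge\nu$. With $\mathsf T_\nu$ the noise operator,
$$f(S)=1-\mathbb E\prod_{j=1}^m\Big(1-\frac{\mathsf T_\nu g_S(W^j)}m\Big)\le1-\Big(1-\frac1m\Big)^m+\|\mathsf T_\nu g_S-1\|_1.\tag{12}$$

**Lemma 6.** *There are $c_1,c_2>0$, depending only on $m$ and $\nu$, such that every $\gamma$-spread base satisfies $\|\mathsf T_\nu g_S-1\|_1\le c_1\gamma^{c_2}$.*

*Proof.* Let $\sigma=\sqrt\nu$. The General Hypercontractivity Theorem [24, Ch. 10] states that $\|\mathsf T_\sigma h\|_\omega\le\|h\|_2$ whenever $\omega>2$ and $\sigma\le(\omega-1)^{-1/2}p^{1/2-1/\omega}$. Since $\sigma<1$, this condition holds for some $\omega>2$ depending only on $m$ and $\nu$.

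Let $\varphi$ be the sign of $\mathsf T_\nu g_S-1$. Apply (11) to $\mathsf T_\nu\varphi$, and use Hölder's inequality and the identity $\partial_i\mathsf T_\sigma=\sigma\mathsf T_\sigma\partial_i$. This gives
$$\|\mathsf T_\nu g_S-1\|_1\le\sum_ia_i^{1-1/\omega}\|\partial_i\mathsf T_\nu\varphi\|_\omega\le\sum_ia_i^{1-1/\omega}\|\partial_i\mathsf T_\sigma\varphi\|_2.$$
We have $\sum_ia_i^{2-2/\omega}\le\gamma^{1-2/\omega}$. The Fourier expansion gives
$$\sum_i\|\partial_i\mathsf T_\sigma\varphi\|_2^2=\frac1{p(1-p)}\sum_I|I|\,\nu^{|I|}\hat\varphi(I)^2\le\frac1{p(1-p)(1-\nu)}.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 7.** *There is a number $\ell_0$, depending only on $m$, $\gamma$ and $D$, with the following property. If $N\ge m\ell^2$, then among any $\ell$ consecutive rounds of a schedule with debt at most $D$, at most $\ell_0$ select bases that are not $\gamma$-spread.*

*Proof.* Suppose there are $\ell'\ge1$ such rounds. In each, choose $i(t)$ with $a_{i(t)}(S_t)>\gamma$. Let $h_i$ count the rounds with $i(t)=i$, and put $b=h/\|h\|_2$.

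The function $Z(v)=\sum_ib_i(v_i-p)$ has mean zero and variance at most one. So $\mathbb P\{|Z|>R\}\le\gamma/2$ for $R=\sqrt{2/\gamma}$. Let $\varphi$ be $Z$ clipped to $[-R-1,R+1]$. Every $\partial_i\varphi$ is nonnegative, and $\partial_i\varphi(v)=b_i$ whenever $v_i=0$ and $|Z(v)|\le R$.

By (11), $\langle g_{S_t}-1,\varphi\rangle$ is nonnegative in every round. It is at least $b_{i(t)}\gamma/2$ in each of the $\ell'$ rounds. Therefore
$$\sum_t\langle g_{S_t}-1,\varphi\rangle\ge\frac\gamma2\|h\|_2\ge\frac\gamma2\sqrt{\ell'}.\tag{13}$$

The quotas have density $g_r(v)=m|v|/N$, and $\|g_r-1\|_1\le\sqrt{m/N}\le1/\ell$. At any time, the debts sum to zero and are at most $D$, so their absolute values sum to at most $2Dmk$. Comparing the debts at the two ends of the $\ell$ rounds gives
$$\Big\|\sum_t(g_{S_t}-g_r)\Big\|_1\le4Dm.$$
So the left side of (13) is at most $(R+1)(4Dm+1)$. We may take $\ell_0=\big(2(R+1)(4Dm+1)/\gamma\big)^2$. ∎

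Take $N=m\ell^2$. By (12) and Lemmas 6 and 7,
$$\limsup_{T\to\infty}\frac{U_D(T)}{U_{\rm opt}}\le\frac1\nu\Big(1-\Big(1-\frac1m\Big)^m+c_1\gamma^{c_2}+\frac{\ell_0}\ell\Big).$$
Choose $m$ large and $\nu$ close to one, then $\gamma$ small, and finally $\ell$ large. ∎

### G. Proof of Theorem 1, and Infinite Schedules

Theorems 4 and 6 give the upper bounds. Theorem 2 gives $\rho_{\rm card}(D)\ge1-1/e$. Theorem 5, with $\varepsilon$ of order $((\log2D)/D)^{1/3}$, gives the lower bound on $\rho_{\rm mat}$.

The bound $1-186/D$ is trivial for $D<30$. For $D\ge30$, apply Theorem 3 to an optimal $q$ with $L=\lfloor(D-1)/5\rfloor\ge D/6$, and let $T\to\infty$. Horizons not divisible by $L$ are handled by truncation. ∎

The finite schedules also yield a single infinite one. Our algorithms bound debts relative to a vector $x\ge r$ with $x(\mathcal N)=k$. Suppose that arbitrarily long schedules have such debts at most $D$ and average utility at least $V$, and fix $\eta>0$.

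Cut each schedule at a time $s$ that minimizes $\sum_{t\le s}(f(S_t)-V+\eta)$. The remaining tails become arbitrarily long, and each of their prefixes has average utility at least $V-\eta$.

The debt vectors at the cuts sum to zero and are at most $D$, so they lie in a compact set. Pass to a subsequence along which these vectors converge and the tails converge round by round. Precede the limiting tail by an initial part whose final debt vector is within $\eta$ of the limit. The resulting infinite schedule has debt at most $D+\eta$ and long-run average utility at least $V-\eta$.
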